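# Minimax estimation of treatment effects from a partially linear generator, with application to mediation analysis

Claude

*Autonomous unpublished manuscript*

**Keywords:** Conditional generative adversarial networks; Mediation analysis; Treatment effects; Minimax risk; Fisher information

## Abstract

The generative adversarial mediation network (GAMN) of Zhang, Lin, Song and Ning reads causal effects off the linear weights of a generator for $Y=\beta^\top W+F(X,\xi)$. Its main theorem gives consistency without a rate. We determine how accurately $\beta$ can be recovered from such a generator. We assume that $W$ is bounded and uniformly nondegenerate given $X$, and that the noise has a conditional density, which is otherwise arbitrary.

Suppose the fitted generator has Hellinger error at most a small $\varepsilon\gtrsim n^{-1/2}$ and coefficient error at most $\omega(\varepsilon)$, where $\omega$ is a translation modulus of its noise. Suppose also that $\mathbb E(W\mid X)$ is known to uniform accuracy $\rho$. Refitting the linear weights then gives error of order $\omega(C\varepsilon)\{\rho+1/(\varepsilon\sqrt n)\}$. For a binary treatment and atomless covariates, this is minimax around every fitted generator, up to constants inside and outside $\omega$. For a known design, a doubling modulus and $n^{-1/2}\ll\varepsilon\ll1$, we find the exact minimax constant. With a consistent generator, suitable tuning and $\sqrt n\rho\varepsilon\to0$, the refitted estimator is efficient when the Fisher information is finite and faster than root-$n$ when it is infinite.

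## 1. Introduction

Causal mediation analysis splits a treatment effect into a direct part and a part carried by a mediator. Linear Gaussian models make the split easy to estimate, but they describe heterogeneous noise poorly. Zhang et al. [1] proposed GAMN, whose generators are linear in the treatment and mediator and unrestricted in the covariates and noise. Building on [2], their Theorem 1 states that the generated law converges in total variation and that the linear coefficient converges in probability. It assumes a bounded continuous target generator and bounds on the optimal discriminator.

Other work on generative models does not settle the accuracy of this coefficient. Error bounds for generative mediation at the level of distributions appear in [3]. Density estimation rates for GANs appear in [4], and efficiency for parametric generators in [5].

The closest optimality results concern black-box estimation in partially linear regression. Double machine learning has error $n^{-1/2}$ plus the product of two regression errors [6]. In the structure-agnostic framework of [7], this is optimal for a binary treatment [8]. Gu [9] and Hu and Simchi-Levi [10] sharpen the product term using information about the learner classes. These bounds take a worst case over the outcome noise, and all retain the term $n^{-1/2}$.

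The shape of the noise is known to matter. It determines efficiency bounds [11,12]. Nonregular noise permits faster rates for boundary functionals [13], and for location and linear regression parameters [14,15].

A generator estimates the whole conditional noise law, so it contains information that a regression fit lacks. We quantify that information for every noise density, with arbitrary dependence on the covariates. Our main results are a finite-sample upper bound (Theorem 1) and, for a binary treatment, a corresponding lower bound around every fitted generator (Theorem 2). With a known design and a doubling condition, Theorem 2 also gives the exact constant. To our knowledge these results are new.

Section 2 fixes the model. Section 3 constructs the estimator, and Section 4 states the theory. Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendix.

## 2. Benchmark model and counterfactual framework

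With treatment $T\in\{0,1\}$, mediator $M$ and covariates $X\in\mathbb R^d$, the model of [1] is

$$M=\alpha_1T+F_1(X,\xi_1),\qquad Y=\alpha_0T+\alpha_2M+F_2(X,\xi_2),\tag{1}$$

where $\xi_1$, $\xi_2$ and $(X,T)$ are independent. Read as structural equations, (1) has direct effect $\alpha_0$ and indirect effect $\alpha_1\alpha_2$. Each of its two blocks has the form

$$Y=\beta^\top W+U,\qquad U\perp W\mid X,\qquad U\mid X\sim q(\cdot\mid X),\tag{2}$$

with $W\in\mathbb R^p$. We observe independent copies of $(X,W,Y)\sim P$. Write $m(X)=\mathbb E(W\mid X)$ and $\Sigma(X)=\operatorname{Var}(W\mid X)$.

A *pilot* is a fitted generator $\tilde G(z,x,w)=\tilde\beta^\top w+\tilde G_1(z,x)$ whose noise $\tilde G_1(Z,x)$ has a density $\tilde q(\cdot\mid x)$. Here $Z$ is independent of the data. Let $\tilde P$ be the law of $(X,W,\tilde G(Z,X,W))$.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
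| $\Vert f\Vert_2$, $\langle f,b\rangle$ | norm and inner product of $L_2(\mathbb R)$ |
| $\Vert f\Vert$ | $(\mathbb E\Vert f\Vert_2^2)^{1/2}$, when $f$ depends on $(X,W)$ |
| $\tau_sf$ | the translate $f(\cdot-s)$ |
| $g_0$, $g$ | $\sqrt{q(\cdot\mid X)}$ and $\sqrt{\tilde q(\cdot\mid X)}$ |
| $\theta^*$ | $\beta-\tilde\beta$ |
| $h$ | Hellinger distance, $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ |
| $\eta$ | $h(P,\tilde P)=\Vert\tau_{\theta^{*\top}W}g_0-g\Vert$ |
| $I$ | Fisher information $4\Vert g_0'\Vert^2\in(0,\infty]$ |

Primes on functions denote derivatives in the noise variable, and $I=\infty$ if $g_0$ has no square integrable weak derivative. Dependence on $X$ is often suppressed. Since $\mathbb D_{TV}\le h\le(2\mathbb D_{TV})^{1/2}$, the first conclusion of [1, Theorem 1] says that $\eta\to0$ in probability.

## 3. Methodology

### 3.1. A translation modulus and our key motivation

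Let $L_r(u)=e^{-|u|/r}/(2r)$, and let $\mathcal F$ be the unitary Fourier transform. For $f\in L_2(\mathbb R)$ define

$$k_f(r)^2=\langle f,f-L_r*f\rangle=\frac12\int L_r(s)\|\tau_sf-f\|_2^2\,ds=\int\frac{r^2\zeta^2}{1+r^2\zeta^2}|\mathcal Ff(\zeta)|^2d\zeta.\tag{3}$$

As a function of $f$, $k_f(r)$ is a translation-invariant seminorm bounded by $\min(\|f\|_2,r\|f'\|_2)$.

Put $K(r)=\{\mathbb E\,k_g(r)^2\}^{1/2}$. This function is continuous and strictly increasing from $0$ to $1$, and $K(r)/r$ is nonincreasing. The *modulus* of the pilot is $\omega=K^{-1}$. Define $K_0$ and $\omega_0$ in the same way from $g_0$. The seminorm property and monotone convergence give

$$|K-K_0|\le\eta,\qquad \lim_{u\downarrow0}\omega_0(u)/u=2/\sqrt I.\tag{4}$$

The pilot likelihood is unsuitable for refitting, because it may vanish or oscillate. We instead smooth the *square root* of the density and use the loss

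$$\ell=-2\log(L_r*g).\tag{5}$$

Its derivative $\psi=\ell'$ satisfies

$$2\psi'-\psi^2=\frac4{r^2}\Big(\frac g{L_r*g}-1\Big).\tag{6}$$

This identity bounds the expected curvature of $\ell$ from below over an entire Hellinger ball, although $\ell$ need not be convex.

Several ingredients are classical. The role of $2\psi'-\psi^2$ and of least informative densities comes from Huber [16]. Smoothed scores are used in [17,18]. Laplace kernels for root densities arise in penalized likelihood [19].

### 3.2. An adversarial pilot

Any pilot may be used. The following one needs no regularity of $q$.

Take a countable list of partially linear generators $G_j$, with conditional outcome densities $p_j$ and joint laws $P_j$. Choose weights with $\sum_je^{-\Lambda_j}\le1$. Use the GAMN objective

$$\mathcal L_n(G,D)=\frac1n\sum_{i=1}^n\Big[\log D(Y_i,X_i,W_i)+\log\{1-D(G(Z_i,X_i,W_i),X_i,W_i)\}\Big].$$

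The discriminators are $D_{jk}=\frac12+\frac1{32}\phi_{jk}$, where $\phi_{jk}=(p_k-p_j)/(p_k+p_j)$ and $0/0=0$. Let $\tilde G=G_{\tilde\jmath}$, with

$$\tilde\jmath\in\arg\min_j\Big\{\sup_k\big[\mathcal L_n(G_j,D_{jk})-4\Lambda_k/n\big]+2\Lambda_j/n\Big\}.\tag{7}$$

This adapts the pairwise comparisons of $\rho$-estimation [20] to the GAN objective.

The *ReLU list* has $Z$ uniform on $[0,1]$. It combines every rational coefficient vector with every rational-weight ReLU network $G_1(z,x)$ that is strictly increasing in $z$.

### 3.3. Refitting the linear weights

Split the data into three folds of size $n$. Choose an accuracy level $\varepsilon$, and put $A=1+9/\sqrt\kappa$, with $\kappa$ from A.2 below.

1. On the first fold, fit a pilot and an estimate $\hat m$ of $m$. Set $V=W-\hat m(X)$.
2. Let $K_n(u)^2$ be the average of $k_g(u)^2$ over the covariates in the second fold. Solve $K_n(t)=2\varepsilon$ and $K_n(r)=A\varepsilon$.
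3. With $\ell$ from (5), compute on the third fold
$$\hat\theta\in\arg\min_{|\theta|\le t}\sum_i\ell\big(Y_i-\tilde\beta^\top W_i-\theta^\top V_i,\;X_i\big).$$
4. Return $\hat\beta=\tilde\beta+\hat\theta$ and $\hat G=\tilde G+\hat\theta^\top\{w-\hat m(x)\}$.

The generator $\hat G$ is again partially linear, with coefficient $\hat\beta$. Updating along the residualized regressor follows [21,22]. We write $\bar\beta$ for the average of $\hat\beta$ over the three cyclic orders of the folds.

## 4. Theoretical view

We make two assumptions on the data.

**A.1** Model (2) holds, and $q(\cdot\mid x)$ is a Lebesgue density. The vector $W$ lies in a known compact convex set $\mathcal W\ni0$ of diameter at most one.

**A.2** The smallest eigenvalue of $\Sigma(X)$ is at least a known $\kappa>0$, almost surely.

A bounded $W$ can be rescaled to fit A.1. The next two assumptions concern the first fold.

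**B.1** The pilot is $\varepsilon$-accurate: $\eta\le\varepsilon$ and $|\tilde\beta-\beta|\le\omega(\varepsilon)$.

**B.2** The function $\hat m$ takes values in $\mathcal W$, and $\sup_x|\hat m(x)-m(x)|\le\rho$.

We first recover both conclusions of [1, Theorem 1] without its conditions on the target generator and optimal discriminator. The same result shows when B.1 holds.

**Proposition 1.** *Assume A.1.*

*(a) The pilot (7) satisfies*
$$\mathbb E\eta^2\le C\inf_j\{h^2(P,P_j)+(\Lambda_j+1)/n\}$$
*with $C$ universal. For the ReLU list, $\mathbb E\eta^2\to0$ for every $P$.*

*(b) If $\mathbb E\Sigma(X)$ is nonsingular, every pilot satisfies $\min(1,|\tilde\beta-\beta|)\le C_P\eta$. If also $\eta\to0$ in probability, then B.1 holds with probability tending to one whenever $\varepsilon_n\to0$ slowly enough.*

*(c) If A.2 holds and each $q(\cdot\mid x)$ is unimodal, then B.1 holds whenever $(1+\sqrt{20/\kappa})\eta\le\varepsilon<1$.*

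The nonsingularity in (b) is necessary. Without it, some linear combination of $W$ is a function of $X$, and $\beta$ is not identified.

**Theorem 1.** *Assume A.1, A.2, B.1, B.2 and $(A+2)\varepsilon<1$. Let $1\le z\le n\varepsilon^2$. Given the first fold, with probability at least $1-9e^{-z}$,*

$$|\hat\beta-\beta|\le Cr\Big(\rho+\frac{\sqrt z}{\varepsilon\sqrt n}\Big),\qquad r\le\omega((A+1)\varepsilon)\le\omega_0((A+2)\varepsilon),\tag{8}$$

*and the law generated by $\hat G$ is within Hellinger distance $8\varepsilon$ of $P$. The constant $C$ depends only on $p$ and $\kappa$.*

For optimality, let $W=T\in\{0,1\}$. Fix an arbitrary pilot, an atomless covariate law, a function $\hat m$ with values in $[4\kappa,1-4\kappa]$, and $0\le\rho\le2\kappa$. Let $\mathcal P(\varepsilon,\rho)$ contain all laws with this covariate law that satisfy A.1, B.1 and B.2. They all satisfy A.2. For estimators $\check\beta$ based on these fixed objects and $n$ new observations, define

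$$\mathcal R_n(\varepsilon,\rho)=\inf_{\check\beta}\sup_{P\in\mathcal P(\varepsilon,\rho)}\{\mathbb E_P(\check\beta-\beta)^2\}^{1/2}.$$

With $\sigma^2=\hat m(1-\hat m)$, define the least information near the pilot by

$$\mathcal I(\varepsilon)=\inf\big\{4\,\mathbb E[\sigma^2(X)\|b'\|_2^2]:\ \|b-g\|\le\varepsilon\big\}.$$

Here $b$ ranges over square roots of conditional densities given $X$.

**Theorem 2.** *(a) If $n\varepsilon^2\ge3$ and $(A+2)\varepsilon<1$, then for every pilot*

$$c\,\omega(\varepsilon/4)\Big(\rho+\frac1{\varepsilon\sqrt n}\Big)\le\mathcal R_n(\varepsilon,\rho)\le C\,\omega((A+1)\varepsilon)\Big(\rho+\frac1{\varepsilon\sqrt n}\Big).$$

*Here $c>0$ is universal and $C$ depends only on $\kappa$.*

*(b) Let $\varepsilon\to0$ and $n\varepsilon^2\to\infty$, and allow the pilot to vary with $n$. Assume the doubling condition that $\omega(c\varepsilon)\asymp\omega(\varepsilon)$ for each fixed $c>0$. Then*

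$$\mathcal R_n(\varepsilon,0)^2=\frac{1+o(1)}{n\,\mathcal I(\varepsilon)}.$$

We now return to general $W$ and a fixed law $P$.

**Theorem 3.** *Assume A.1 and A.2, and that B.2 holds with probability tending to one. Let $\varepsilon\to0$, $n\varepsilon^2\to\infty$ and $\sqrt n\rho\varepsilon\to0$.*

*(a) Suppose $I<\infty$ and $\eta=o_p(\varepsilon)$. Put $\psi_0=-2g_0'/g_0$ and $J=\mathbb E[\Sigma(X)\psi_0(U,X)^2]$. Then*
$$\sqrt{3n}(\bar\beta-\beta)\xrightarrow{d}N(0,J^{-1}),$$
*and $\bar\beta$ is semiparametrically efficient. The third-fold average of $VV^\top\psi(Y-\tilde\beta^\top W,X)^2$ is consistent for $J$.*

*(b) If $I=\infty$ and B.1 holds with probability tending to one, then $\sqrt n(\bar\beta-\beta)\to0$ in probability.*

**Proofs.** See the Appendix. ◆

**Corollary 1.** *Suppose both blocks of (1) satisfy the conditions of Theorem 3(a), with information $J_M$ for $W=T$ and $J_Y$ for $W=(T,M)$. Then*

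$$\sqrt{3n}(\bar\alpha_0-\alpha_0)\xrightarrow{d}N\big(0,(J_Y^{-1})_{11}\big),$$
$$\sqrt{3n}(\bar\alpha_1\bar\alpha_2-\alpha_1\alpha_2)\xrightarrow{d}N\big(0,\ \alpha_2^2/J_M+\alpha_1^2(J_Y^{-1})_{22}\big).$$

*The Wald intervals are asymptotically valid, the second provided $(\alpha_1,\alpha_2)\ne(0,0)$.*

**Proof.** Appendix E gives the influence functions. The one for the outcome block has mean zero given $(X,T,M)$, so the two are uncorrelated. Apply the delta method. ◆

**Remark on the gain from refitting.** By Lemma 1(i) below, $\mathcal P(\varepsilon,0)$ contains the law with noise $\tilde q$ and coefficient $\tilde\beta+\omega(\varepsilon/3)$. The pilot's own coefficient can therefore be wrong by $\omega(\varepsilon/3)$. Under doubling, refitting multiplies the worst-case error by a factor of order $\rho+1/(\varepsilon\sqrt n)$. When $m$ is known, any consistent pilot, however slow, yields at least root-$n$ accuracy once $\varepsilon$ decreases slowly enough.

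**Remark on unknown accuracy.** Given a bound $\rho$, Lepski's device [23] removes the need to know $\varepsilon$ in Theorem 1. Put $z=2\log\log n$, and run the estimator at every dyadic level in $[\sqrt{z/n},1/(A+2))$. Around each estimate draw the ball given by (8). Intersect the balls from the largest level downwards, and return a point of the last nonempty intersection.

Suppose B.1 holds at some $\varepsilon\ge\sqrt{z/n}$ with $2(A+2)\varepsilon<1$. It then holds at all larger levels, so all their balls contain $\beta$ with probability $1-O(1/\log n)$. On this event the returned point lies in each of those balls. Its error is at most $C\omega(2(A+1)\varepsilon)\{\rho+\sqrt z/(\varepsilon\sqrt n)\}$.

## 5. Examples

Table 2 evaluates (3) and Theorem 2(a) for four pilots. Each may have an arbitrary location depending on $X$, since $K$ is translation invariant. All four satisfy the doubling condition.

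**Table 2.** Orders of the modulus and the minimax error.

| Pilot noise | $K(r)^2$ | $\mathcal R_n(\varepsilon,\rho)$ |
|---|---|---|
| Fixed shape with finite information, such as Cauchy | $r^2$ | $n^{-1/2}+\rho\varepsilon$ |
| Triangular | $r^2\log(1/r)$ | $(n^{-1/2}+\rho\varepsilon)/\sqrt{\log(1/\varepsilon)}$ |
| Uniform | $r$ | $\varepsilon n^{-1/2}+\rho\varepsilon^2$ |
| $N(0,X^2)$ with $X\sim N(0,1)$ | $r$ | $\varepsilon n^{-1/2}+\rho\varepsilon^2$ |

The first row has the form of the double machine learning bound. The other rows improve both of its terms. This does not conflict with [8–10], because here the noise is conditionally independent of the treatment and its whole law is learned.

In the last row, $k_g(r)^2\asymp\min(1,r^2/X^2)$. Every conditional density is smooth, and the gain comes from heterogeneity alone. A noise variance proportional to $X^2$ appears in the simulations of [1].

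For an exact constant, take uniform noise of unit length and $\hat m=1/2$. Let $\bar a=L_r*g/\|L_r*g\|_2$. Integration by parts gives $4\|b'\|_2^2\ge\int(2\psi'-\psi^2)b^2$. By Lemma 1(iii), $\bar a$ is therefore least informative in the ball of radius $\|\bar a-g\|$. Direct integration at the two edges gives $\|\bar a-g\|^2\sim r/2$ and $\|\bar a'\|^2\sim1/(2r)$. Hence $\mathcal I(\varepsilon)\sim1/(4\varepsilon^2)$, and in the regime of Theorem 2(b),

$$\mathcal R_n(\varepsilon,0)\sim2\varepsilon/\sqrt n.$$

## 6. Conclusion

For a binary treatment, one translation modulus determines, up to constants, how accurately the effect can be recovered from a fitted partially linear generator. Refitting the linear weights attains that accuracy without smoothness, moment or tail conditions on the noise density.

The results have limits. They concern refitted weights and do not give a rate for the unmodified estimator of [1]. Optimality is relative to the information in B.1 and B.2, and further structure may allow better estimators. The exact constant uses a known design and a second refitting step. Finally, (7) assumes exact optimization and uses likelihood-ratio discriminators rather than generic networks. We make no claim about gradient training.

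## Appendix

### A. Two lemmas

**Lemma 1.** *Let $f\ge0$ be a nonzero element of $L_2(\mathbb R)$. Put $a=L_r*f$, $\bar a=a/\|a\|_2$, $\psi=-2a'/a$ and $k=k_f(r)$. Let $b\ge0$ satisfy $\|b\|_2=1$.*

*(i) $\|\tau_sf-f\|_2\le\sqrt5\,k$ for $|s|\le r$, and $\|f-a\|_2^2+r^2\|a'\|_2^2=k^2$.*

*(ii) $|\psi|\le2/r$, $\psi'\ge-2/r^2$ and $\|\psi b\|_2\le2(k+\|b-a\|_2)/r$.*

*(iii) $\displaystyle\int(2\psi'-\psi^2)b^2\ge4\|\bar a'\|_2^2+\frac{8\langle f,b-\bar a\rangle}{r^2\|a\|_2}$.*

*(iv) If $\|f\|_2=1$, then $\int\psi'b^2\ge2(k^2-\|b-f\|_2^2)/r^2$. Also $\|\bar a-f\|_2\le2k$ and $r\|\bar a'\|_2\le2k$.*

**Proof.** Convolution with $L_r$ has Fourier multiplier $(1+r^2\zeta^2)^{-1}$. Plancherel's identity and $\min(4,y)\le5y/(1+y)$ give (i).

We have $a>0$, $|a'|\le a/r$ and $a-r^2a''=f$. Thus $\psi$ is locally absolutely continuous, and
$$2\psi'-\psi^2=-4a''/a=4(f/a-1)/r^2.$$
Together with $\psi b=-2a'+\psi(b-a)$, this gives (ii).

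For every $\nu>0$ we have $b^2/a\ge2\nu b-\nu^2a$. Therefore

$$\int(2\psi'-\psi^2)b^2\ge\frac4{r^2}\big\{2\nu\langle f,b\rangle-\nu^2\langle f,a\rangle-1\big\}.\tag{9}$$

Take $\nu=1/\|a\|_2$. At $b=\bar a$, (9) is an equality with value $-4\int\bar a''\bar a=4\|\bar a'\|_2^2$. Subtracting this equality gives (iii).

If $\|f\|_2=1$ and $\nu=1$, the braces in (9) equal $k^2-\|b-f\|_2^2$. This proves the first claim of (iv). Next, $\|\bar a-f\|_2\le2\|a-f\|_2\le2k$. For the last claim, use $\|a\|_2\ge1/2$ when $k\le1/2$, and $r|\bar a'|\le\bar a$ otherwise. ◆

Write $\mathbb P_n$ for the empirical measure. The next lemma is Bernstein's inequality combined with chaining for mixed tails [24].

**Lemma 2.** *Let $\Theta\subset\mathbb R^p$ have diameter at most $\delta$. Suppose $|f_\theta-f_{\vartheta}|\le B|\theta-\vartheta|$ and $\mathbb E(f_\theta-f_{\vartheta})^2\le v^2|\theta-\vartheta|^2$ on $\Theta$. For $z\ge1$, with probability at least $1-e^{-z}$,*
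$$\sup_{\theta,\vartheta\in\Theta}|(\mathbb P_n-P)(f_\theta-f_{\vartheta})|\le C_p\,\delta\big(v\sqrt{z/n}+Bz/n\big).$$

### B. Proof of Proposition 1

**(a)** Fix $j,k$, and put $\phi=\phi_{jk}$ and $h_j=h(P,P_j)$. Let $\Phi_1$ be $\phi/16$ at a real observation, and let $\Phi_2$ be $-\phi/16$ at its generated counterpart. Then $S_{jk}=n\{\mathcal L_n(G_j,D_{jk})+\log4\}$ is a sum of $n$ independent copies of $\log R$, where $R=(1+\Phi_1)(1+\Phi_2)$.

We use the Cauchy–Schwarz bound
$$|(P-Q)\phi|\le h(P,Q)\{(P\phi^2)^{1/2}+(Q\phi^2)^{1/2}\}.$$
The arithmetic–geometric mean inequality and Taylor's formula give
$$R^{1/4}\le1+\sum_{l=1}^2\Big(\frac{\Phi_l}4-\frac{\Phi_l^2}{32}\Big),\qquad R^{-1/2}\le1+\sum_{l=1}^2\Big(\Phi_l^2-\frac{\Phi_l}2\Big).$$
Since $\mathbb E(\Phi_1+\Phi_2)\le h_j\sum_l(\mathbb E\Phi_l^2)^{1/2}$, the first inequality yields $\mathbb ER^{1/4}\le1+h_j^2$.

Let $D^2=(P_k-P_j)\phi=(P_k+P_j)\phi^2$, which is at least $h^2(P_j,P_k)$. As $(P\phi^2)^{1/2}\le(P_k\phi^2)^{1/2}+h_k$, we have
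$$(P-P_j)\phi\ge D^2-h_k(2D+h_k)\ge D^2/2-3h_k^2,\qquad(P+P_j)\phi^2\le2D^2+2h_k^2.$$
Hence $\mathbb ER^{-1/2}\le1-h^2(P_j,P_k)/128+h_k^2$.

Fix an index $o$. By Markov's inequality and a union bound, with probability at least $1-2e^{-z}$, all $j,k$ satisfy
$$S_{ok}\le4(nh_o^2+\Lambda_k+z),\qquad S_{jo}\ge nh^2(P_j,P_o)/64-2(nh_o^2+\Lambda_j+z).$$
The minimum in (7) exists because $\mathcal L_n$ is bounded and only finitely many $\Lambda_j$ lie below any level. Comparing the criterion at $\tilde\jmath$ and $o$ gives
$$nh^2(P_{\tilde\jmath},P_o)\le384(nh_o^2+\Lambda_o+z).$$
The triangle inequality and integration over $z$ prove the oracle bound.

It remains to show that the ReLU list is dense. Approximate $q$ in $L_1(P_X\otimes du)$ by a continuous compactly supported function. Then discretize $x$ on a fine grid with $P_X$-null boundaries, and shrink the cells slightly. This gives finitely many disjoint closed rational boxes $B_l$ carrying almost all the mass, on which $q$ is close in $L_1$ to densities not depending on $x$.

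Approximate these densities by rational histograms, each positive on an interval. Their quantile functions $Q_l$ are piecewise linear and strictly increasing. For a large integer $N$, the function
$$G_1(z,x)=\max_l\{Q_l(z)-N\operatorname{dist}_{\ell_1}(x,B_l)\}$$
is a network in the list and equals $Q_l(z)$ on $B_l$. Continuity of translations in $L_1$ lets us replace $\beta$ by a rational vector.

**(b)** Put $H_X(s)=\|\tau_sg_0-g_0\|_2$. Let $W^\circ$ be a conditionally independent copy of $W$ given $X$. The triangle inequality gives

$$\mathbb EH_X\big(\theta^{*\top}(W-W^\circ)\big)^2\le4\eta^2.\tag{10}$$

The function $H_x$ is continuous, is positive off zero, and tends to $\sqrt2$ at infinity. Fatou's lemma in the Fourier formula gives $\liminf_{s\to0}H_x(s)/|s|>0$. Thus $H_x(s)\ge c(x)\min(1,|s|)$ with $0<c(x)\le\sqrt2$.

Suppose $\theta^*\ne0$ and put $e=\theta^*/|\theta^*|$. Since $|W-W^\circ|\le1$, the left side of (10) is at least
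$$2\min(1,|\theta^*|)^2\,e^\top\mathbb E[c(X)^2\Sigma(X)]e.$$
The matrix is positive definite, which proves the first claim. The second follows from $K(|\theta^*|)\le\eta+K_0(|\theta^*|)$.

**(c)** The level sets of $g_0$ are nested intervals, so $H_x(s)$ is nondecreasing in $|s|$. It is also subadditive. Hence $H_x(\lambda s)\ge\lambda H_x(s)/2$ for $0\le\lambda\le1$, and $H_x(\lambda s)\le(1+\lambda)H_x(s)$ for all $\lambda\ge0$.

The first bound and (10) give $\mathbb EH_X(|\theta^*|)^2\le8\eta^2/\kappa$. The second and (3) give $k_{g_0}(s)^2\le\frac52H_X(s)^2$. Thus $K_0(|\theta^*|)^2\le20\eta^2/\kappa$, and (4) finishes the proof. ◆

### C. Proof of Theorem 1

**Calibration.** The variables $k_g(u)^2$ lie in $[0,1]$. Hoeffding's bound in relative entropy form [25], with $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$, gives
$$\Pr\{|K_n(u)-K(u)|>\varepsilon\}\le2e^{-n\varepsilon^2}.$$
Apply this at $u=\omega(j\varepsilon)$ for $j=1,3,A-1,A+1$. With probability at least $1-8e^{-z}$,

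$$\varepsilon\le K(t)\le3\varepsilon,\qquad(A-1)\varepsilon\le K(r)\le(A+1)\varepsilon.\tag{11}$$

Condition on the first two folds and assume (11). Then $|\theta^*|\le t$, and the bounds on $r$ in (8) follow from (4).

Put $R_\theta=Y-\tilde\beta^\top W-\theta^\top V$. Given $(X,W)$, its root density is $b_\theta=\tau_{\theta^{*\top}W-\theta^\top V}g_0$. Let $a=L_r*g$. For $|\theta|\le t$, Lemma 1(i) and (ii) give

$$\|b_\theta-g\|\le\eta+\sqrt5K(t)\le8\varepsilon,\qquad\|b_\theta-a\|\le C\varepsilon,\qquad\|\psi b_\theta\|+\|\psi a\|\le C\varepsilon/r.\tag{12}$$

The Hellinger error of $\hat G$ equals $\|b_{\hat\theta}-g\|$, so it is at most $8\varepsilon$.

**Bias.** The residual $R_{\theta^*}=U+\theta^{*\top}\hat m(X)$ is independent of $W$ given $X$. Also $\int\psi a^2=-\int(a^2)'=0$. By Cauchy–Schwarz and (12),

$$|\mathbb EV\psi(R_{\theta^*})|=\Big|\mathbb E\Big[(m-\hat m)\int\psi\,(b_{\theta^*}^2-a^2)\Big]\Big|\le C\rho\varepsilon^2/r.\tag{13}$$

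**Curvature.** For $e\in\mathbb R^p$ we have $(e^\top V)^2\le|e|^2$ and $\mathbb E[(e^\top V)^2\mid X]\ge\kappa|e|^2$. Apply Lemma 1(iv) given $(X,W)$. For $|\theta|\le t$,
$$\mathbb E(e^\top V)^2\psi'(R_\theta)\ge\frac{2|e|^2}{r^2}\{\kappa K(r)^2-64\varepsilon^2\}\ge\frac{34\varepsilon^2|e|^2}{r^2}.$$

Now take $e=\theta-\theta^*$ and use Taylor's formula with integral remainder. The integrals may be interchanged because $\psi'$ is bounded below. We obtain

$$\mathbb E\{\ell(R_\theta)-\ell(R_{\theta^*})\}\ge17\varepsilon^2|e|^2/r^2-C\rho\varepsilon^2|e|/r.\tag{14}$$

**Fluctuations.** By (12), Lemma 2 applies to $\ell(R_\theta)$ on $\{|\theta|\le t\}$, with $v=C\varepsilon/r$ and $B=2/r$. Put
$$\delta_j=2^j\Gamma r\Big(\rho+\frac{\sqrt z}{\varepsilon\sqrt n}\Big).$$
For each $j\ge1$, apply the lemma to the feasible $\theta$ with $|e|\le\delta_j$, using $2^jz$ in place of $z$. The total failure probability is at most $e^{-z}$. Since $z\le n\varepsilon^2$, outside this event
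$$\sup_{|e|\le\delta_j}\big|(\mathbb P_n-P)\{\ell(R_\theta)-\ell(R_{\theta^*})\}\big|\le\frac{C\varepsilon^2\delta_j^2}{\Gamma r^2}\qquad\text{for all }j\ge1.$$

Choose $\Gamma=\Gamma(p,\kappa)$ large and compare with (14) on each shell $\delta_{j-1}<|e|\le\delta_j$. The empirical loss exceeds its value at $\theta^*$ whenever $|e|>\delta_0$. Hence $|\hat\beta-\beta|\le\delta_0$. ◆

### D. Proof of Theorem 2

**Part (a), upper bound.** Apply Theorem 1 with two folds of size $\lfloor n/2\rfloor$, and project the result onto $[\tilde\beta-\omega(\varepsilon),\tilde\beta+\omega(\varepsilon)]$. The error does not increase and never exceeds $2\omega(\varepsilon)$. The tail bound (8), with $\omega((A+1)\varepsilon)$ in place of $r$, therefore holds for all $z\ge1$. Integrating it gives the claim.

**Part (a), lower bound.** Let $r=\omega(\varepsilon/4)$. Form $\bar a$ from $f=g$ as in Lemma 1, and put $\bar q=\bar a^2$. Then
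$$\|\bar a-g\|\le\varepsilon/2,\qquad\|\bar a'\|\le\varepsilon/(2r),\qquad|(\log\bar a)'|\le1/r.$$

Let $Q_\delta$ have propensity $\hat m$, noise $\bar q$ and coefficient $\tilde\beta+\delta$. For $0\le\delta\le r$ it belongs to $\mathcal P(\varepsilon,0)$, and $h(Q_0,Q_\delta)\le\delta\varepsilon/(2r)$. At $\delta=r/(\varepsilon\sqrt n)$, the two sample laws are within $1/2$ in total variation. Le Cam's two-point bound gives $\mathcal R_n\ge cr/(\varepsilon\sqrt n)$.

For $\rho>0$ we use hidden signs, as in [26,7]. Put $\delta=\rho r/4$ and $D=\tau_\delta\bar q-\bar q$. For $s=\pm1$ define
$$m_s=\hat m+s\rho,\qquad q_s=\bar q+\Big\{\hat m+\frac{s\,\hat m(1-\hat m)}\rho\Big\}D.$$
The factor in braces has absolute value at most $1/\rho$. Also $\int D=0$ and $|D|\le(e^{\rho/2}-1)\bar q\le\rho\bar q$. Thus $q_s$ is a density, and
$$|\sqrt{q_s}-\bar a|\le\frac{|D|}{\rho\bar a}\le\frac3\rho|\tau_\delta\bar a-\bar a|.$$
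For any measurable sign function $s(x)$, it follows that $\|\sqrt{q_s}-g\|\le3\varepsilon/8+\varepsilon/2$. The law with propensity $m_s$, noise $q_s$ and coefficient $\tilde\beta$ therefore belongs to $\mathcal P(\varepsilon,\rho)$.

Averaging over the sign gives the exact identities
$$\frac12\sum_sm_sq_s=\hat m\,\tau_\delta\bar q,\qquad\frac12\sum_s(1-m_s)q_s=(1-\hat m)\bar q.$$
Partition the covariate space into $2n^2$ sets of equal probability, and give them independent fair signs. Given covariates in distinct sets, the mixture has the same conditional law as $Q_\delta^{\otimes n}$. The total variation distance is therefore at most the probability of a collision, which is at most $1/4$. The coefficients differ by $\delta$, so $\mathcal R_n\ge c\rho r$. This proves (a).

**Part (b), preliminaries.** Here $m=\hat m$. Put
$$r=\omega(\varepsilon),\qquad\mathcal I=\mathcal I(\varepsilon),\qquad\Delta=(n\mathcal I)^{-1/2}.$$
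Lemma 1(iv) gives $\mathcal I(u)\le u^2/\omega(u/2)^2$. If $\|b-g\|\le u$, then $2u=K(\omega(2u))\le u+\omega(2u)\|b'\|$. Hence $\mathcal I(u)\ge4\kappa u^2/\omega(2u)^2$. Doubling now implies

$$\mathcal I(c\varepsilon)\asymp\varepsilon^2/r^2\ \text{ for fixed }c>0,\qquad K(s)=o(\varepsilon)\ \text{ if }s=o(r).\tag{15}$$

Fisher information and squared Hellinger distance are convex in the density. Thus $v\mapsto\mathcal I(\sqrt v)$ is convex and nonincreasing. Fix a small $\delta>0$.

**Part (b), lower bound.** Convexity gives $\mathcal I((1-\delta)\varepsilon)\le\mathcal I+3\delta\,\mathcal I(\varepsilon/2)$. We can therefore choose $b$ with
$$\|b-g\|\le(1-\delta)\varepsilon,\qquad J_b:=4\mathbb E\sigma^2\|b'\|_2^2\le(1+C\delta)\mathcal I,$$
where $C$ does not depend on $\delta$.

Consider $Y=\tilde\beta T+s\{T-m(X)\}+U$ with $U\sim b^2$. This family has coefficient $\tilde\beta+s$ and Fisher information $J_b$. Since $\|b'\|\le C\varepsilon/r$, it lies in $\mathcal P(\varepsilon,0)$ for $|s|\le s_0=c\delta r$. The van Trees inequality [27], with a squared-cosine prior on $[-s_0,s_0]$, gives
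$$\mathcal R_n^2\ge(nJ_b+\pi^2/s_0^2)^{-1}.$$
As $n\mathcal Is_0^2\to\infty$ and $\delta$ is arbitrary, $\liminf n\mathcal I\mathcal R_n^2\ge1$.

**Part (b), upper bound.** All estimates below are uniform over $\mathcal P(\varepsilon,0)$. Constants $c,C$ may now depend on $\delta$.

*Step 1: localization.* Apply the estimator of part (a) to $\lceil\delta n\rceil$ observations, and call it $\check\beta$. Put $\check\theta=\check\beta-\tilde\beta$ and $e^*=\beta-\check\beta$. Then $|\check\theta|\le r$. The tail bound and (15) give $\mathbb E(e^*/\Delta)^4\le C$.

Fix a large $\Gamma$. Until the last step, condition on these observations and assume $|e^*|\le\Gamma\Delta/3$. Put $s=r(n\varepsilon^2)^{-1/4}$, so that $\Delta\ll s\ll r$.

*Step 2: the score.* Let $-4\lambda_0\le0$ be a subgradient of $v\mapsto\mathcal I(\sqrt v)$ at $\varepsilon^2$. Then $3\lambda_0\varepsilon^2\le\mathcal I(\varepsilon/2)$. Set $\lambda=\lambda_0+\delta\mathcal I/(4\varepsilon^2)$, so that $\lambda\asymp r^{-2}$. Every root conditional density $b$ satisfies

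$$4\mathbb E\sigma^2\|b'\|_2^2+4\lambda\|b-g\|^2\ge(1-\delta)\mathcal I+4\lambda\varepsilon^2.\tag{16}$$

For each $x$, put $f=(1-m)g+m\tau_{-\check\theta}g$. For $b$ of unit norm define
$$\mathsf d(b)^2=2-2\langle f,b\rangle=(1-m)\|b-g\|_2^2+m\|\tau_{\check\theta}b-g\|_2^2.$$
Choose $r_x$ so that $r_x^2\|L_{r_x}*f\|_2=\sigma^2(x)/\lambda$. The left side increases continuously from $0$ to $\infty$, so $r_x$ exists. Since $\|f\|_2\le1$, we have $r_x\ge cr$.

Form $a,\bar a,\psi$ from $f$ and $r_x$. Lemma 1(iii) becomes

$$\sigma^2\int(2\psi'-\psi^2)b^2\ge\big\{4\sigma^2\|\bar a'\|_2^2+4\lambda\mathsf d(\bar a)^2\big\}-4\lambda\mathsf d(b)^2.\tag{17}$$

For each $x$, choose whichever of $\bar a$ and $\tau_{\check\theta}\bar a$ is closer to $g$, and insert this choice in (16). It follows that the braces in (17) have mean at least $(1-\delta)\mathcal I+4\lambda\varepsilon^2$.

Let $\eta_X^2=\mathbb E[\|\tau_{\theta^*T}g_0-g\|_2^2\mid X]$. For $|S|\le2s$, Lemma 1(i) gives $\mathsf d(\tau_Sg_0)\le\eta_X+\sqrt5k_g(3s)$. This bound depends only on $X$, and by (15) its mean square is at most $(1+o(1))\varepsilon^2$. With $V=T-m(X)$, we have $\mathbb E(V^2\mid X)=\sigma^2$. Thus, for any $S=S(X,T)$ with $|S|\le2s$,

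$$\mathbb EV^2(2\psi'-\psi^2)(U+S)\ge(1-\delta-o(1))\mathcal I.\tag{18}$$

Define $\varphi(u)=(2s)^{-1}\int_{-s}^s\psi(u+v)\,dv$. By Jensen's inequality, (18) also holds for $\varphi$ when $|S|\le s$.

*Step 3: continuity.* We first show that $k_g(r_x)\le4k_g(\lambda^{-1/2})$. This is trivial if $k_g(\lambda^{-1/2})>1/4$. Otherwise, $\|f\|_2\ge1/2$ and $k_f\le k_g$ give $\|L_{\lambda^{-1/2}}*f\|_2\ge1/4\ge\sigma^2$. Then $r_x\le\lambda^{-1/2}$, and the claim follows. Consequently
$$\|g_0-a\|\le\|g_0-g\|+\|g-f\|+\|f-a\|\le\varepsilon/\sqrt\kappa+\sqrt5\varepsilon+4K(\lambda^{-1/2})\le C\varepsilon.$$

The identity
$$(\tau_v\psi-\psi)a=-2(\tau_va'-a')+(\tau_v\psi)(a-\tau_va)$$
gives $\|(\tau_v\psi-\psi)a\|_2\le4\sqrt5\,k_g(|v|)/r_x$. Moreover, $\varphi$ has Lipschitz constant at most $C/(rs)$. Split $g_0=a+(g_0-a)$. For shifts $S_1(X,T),S_2(X,T)$ bounded by $2\Gamma\Delta$, we obtain

$$\big[\mathbb E\{\varphi(U+S_1)-\varphi(U+S_2)\}^2\big]^{1/2}\le\frac{CK(2s)}r+\frac{C\Gamma\Delta\varepsilon}{rs}=o(\sqrt{\mathcal I}).\tag{19}$$

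*Step 4: the estimator.* Let $\Psi(e)$ be the average of $V\varphi(Y-\check\beta T-eV)$ over the remaining $n_1$ observations. Let $\hat e$ be the smallest multiple of $\delta\Delta$ in $[-\Gamma\Delta,\Gamma\Delta]$ with $\Psi(\hat e)\le0$, or zero if there is none. The estimator is $\check\beta+\hat e$, and its error is $\hat e-e^*$.

At $e=e^*$ the residual is $U+e^*m(X)$, so $\mathbb E\Psi(e^*)=0$. Put $B=\mathbb EV^2\varphi(U+e^*m)^2$. By (18) and (19), for large $n$ and $|e|\le\Gamma\Delta$,
$$-\frac d{de}\mathbb E\Psi(e)\ge H:=(1-2\delta)\frac{\mathcal I+B}2.$$
By (19) and Chebyshev's inequality, on the finite grid,
$$\Psi(e)=\Psi(e^*)+\mathbb E\Psi(e)+o_p(H\Delta).$$

Put $\chi=\Psi(e^*)/(H\Delta)$. When $|\chi|\le\Gamma/3$, the last two displays imply
$$|\hat e-e^*|\le(|\chi|+\delta+o_p(1))\Delta.$$
Furthermore,
$$\mathbb E\chi^2=\frac n{n_1(1-2\delta)^2}\cdot\frac{4\mathcal IB}{(\mathcal I+B)^2}\le\frac n{n_1(1-2\delta)^2}.$$
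The independent centered summands of $\chi$ are $O(1/(\varepsilon\sqrt n))$, so $\mathbb E\chi^4\le C$.

Finally, $|\hat e-e^*|\le\Gamma\Delta+|e^*|$ always holds. By the fourth-moment bounds, the events $|e^*|>\Gamma\Delta/3$ and $|\chi|>\Gamma/3$ contribute at most $C\Delta^2/\Gamma^2$ to the mean squared error. Off these events the scaled error is bounded, so the $o_p(1)$ term is negligible. Letting $n\to\infty$, then $\Gamma\to\infty$, then $\delta\to0$ gives $\limsup n\mathcal I\mathcal R_n^2\le1$. ◆

### E. Proof of Theorem 3

Part (b) follows from (8), because $\omega_0(u)=o(u)$ by (4).

For (a), Proposition 1(b) gives $|\theta^*|=o_p(\varepsilon)$. Hence $K(|\theta^*|)\le\eta+|\theta^*|\|g_0'\|=o_p(\varepsilon)$, and B.1 holds with probability tending to one. Condition on the first two folds. By (4) and (11), outside events of vanishing probability we may assume
$$r\asymp t\asymp\varepsilon,\qquad|\theta^*|+\|g-g_0\|=o(r).$$

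**Convergence of the score.** Dominated convergence in the Fourier domain gives $\|L_r*g_0-g_0\|=o(r)$ and $\|L_r*g_0'-g_0'\|\to0$. Since $\int|L_r'|=1/r$, the function $a=L_r*g$ satisfies $\|a-g_0\|=o(r)$ and $\|a'-g_0'\|\to0$. For shifts $S(X,W)$ with $\sup|S|=o(r)$,

$$\|\psi\,\tau_Sg_0+2g_0'\|\le\frac2r\|\tau_Sg_0-a\|+2\|a'-g_0'\|\to0.\tag{20}$$

We also have $\|\tau_Sg_0'-g_0'\|\to0$ and $\rho\to0$. Therefore, whenever $|\theta|=o(r)$,

$$V\psi(R_\theta)\to\mathsf s:=\{W-m(X)\}\psi_0(U,X)\quad\text{in }L_2(P).\tag{21}$$

Taking $\theta=0$ proves consistency of the estimator of $J$.

**Local expansion.** Let $\theta_u=\theta^*+u/\sqrt n$, with $u$ in a compact set. In the norm $\|\cdot\|$, uniformly in $u$,
$$\sqrt n(b_{\theta_u}-b_{\theta^*})-(u^\top V)g_0'\to0,\qquad\psi\,(b_{\theta_u}+b_{\theta^*})\to-4g_0'.$$
The second limit is (20). Multiplying the two and using (13), we get
$$\sqrt n\,\mathbb EV\psi(R_{\theta_u})=-Ju+O(\sqrt n\rho\varepsilon)+o(1).$$

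Apply Lemma 2 to $\ell(R_\theta)+\theta^\top V\psi(R_{\theta^*})$ on this neighborhood. By (21) we may take $v=o(1)$, and $B=4/r=o(\sqrt n)$. With $\mathbb S_n=n^{-1/2}\sum_i\mathsf s_i$, it follows that
$$n\mathbb P_n\{\ell(R_{\theta_u})-\ell(R_{\theta^*})\}=-u^\top\mathbb S_n+\tfrac12u^\top Ju+o_p(1),$$
uniformly on compact sets.

The matrix $J$ is positive definite by A.2. Theorem 1 gives $\sqrt n(\hat\theta-\theta^*)=O_p(1)$, and every bounded $u$ is eventually feasible. Hence $\sqrt n(\hat\beta-\beta)=J^{-1}\mathbb S_n+o_p(1)$. Averaging over the three folds gives the stated limit, with influence function $J^{-1}\mathsf s$.

**Efficiency.** The vector $\mathsf s$ is the score at $v=0$ of the submodel $Y=\beta^\top W+v^\top\{W-m(X)\}+U$, whose coefficient is $\beta+v$. It is orthogonal to all square integrable functions of $(U,X)$ and of $(X,W)$, and hence to every nuisance score. It is therefore the efficient score [11]. ◆

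## References

[1] J. Zhang, Y. Lin, X. Song, H. Ning, Generative adversarial mediation network: A novel generative learning approach to causal mediation analysis, Knowl.-Based Syst. (2023) 111117.

[2] X. Zhou, Y. Jiao, J. Liu, J. Huang, A deep generative approach to conditional sampling, J. Amer. Statist. Assoc. 118 (2023).

[3] J. Zhang, H. Huang, Z. Zhan, C. Ou, Distributional causal mediation via conditional generative modeling, 2026, arXiv:2605.01765.

[4] N. Puchkin, S. Samsonov, D. Belomestny, E. Moulines, A. Naumov, Rates of convergence for density estimation with generative adversarial networks, arXiv:2102.00199.

[5] T. Kaji, E. Manresa, G. Pouliot, An adversarial approach to structural estimation, Econometrica 91 (2023).

[6] V. Chernozhukov et al., Double/debiased machine learning for treatment and structural parameters, Econom. J. 21 (2018).

[7] S. Balakrishnan, E.H. Kennedy, L. Wasserman, The fundamental limits of structure-agnostic functional estimation, arXiv:2305.04116.

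[8] J. Jin, L. Mackey, V. Syrgkanis, It's hard to be normal: The impact of noise on structure-agnostic estimation, 2025, preprint.

[9] Y. Gu, Optimal use of a black-box learner in semiparametric estimation, 2026, arXiv:2607.21541.

[10] H. Hu, D. Simchi-Levi, Sharp structure-agnostic minimax risk for partial linear models, 2026, arXiv:2609.07997.

[11] P.J. Bickel, C.A.J. Klaassen, Y. Ritov, J.A. Wellner, Efficient and Adaptive Estimation for Semiparametric Models, Johns Hopkins University Press, 1993.

[12] S. Athey, P.J. Bickel, A. Chen, G.W. Imbens, M. Pollmann, Semiparametric estimation of treatment effects in randomized experiments, arXiv:2109.02603.

[13] M. Reiß, L. Selk, Efficient estimation of functionals in nonparametric boundary models, Bernoulli 23 (2017).

[14] Q. Wang, C. Gao, Instance-optimal adaptive location estimation via multiscale mid-summaries, 2026, arXiv:2609.20749.

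[15] S. Compton, T. Schramm, Algorithms for adaptive and heteroskedastic linear regression at the computational threshold, 2026, arXiv:2608.18402.

[16] P.J. Huber, Robust estimation of a location parameter, Ann. Math. Statist. 35 (1964).

[17] C.J. Stone, Adaptive maximum likelihood estimators of a location parameter, Ann. Statist. 3 (1975).

[18] S. Gupta, J.C.H. Lee, E. Price, P. Valiant, Finite-sample maximum likelihood estimation of location, in: Advances in Neural Information Processing Systems, 2022.

[19] G.F. de Montricher, R.A. Tapia, J.R. Thompson, Nonparametric maximum likelihood estimation of probability densities by penalty function methods, Ann. Statist. 3 (1975).

[20] Y. Baraud, L. Birgé, M. Sart, A new method for estimation and model selection: ρ-estimation, Invent. Math. 207 (2017).

[21] P.M. Robinson, Root-N-consistent semiparametric regression, Econometrica 56 (1988).

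[22] M.J. van der Laan, D. Rubin, Targeted maximum likelihood learning, Int. J. Biostat. 2 (2006).

[23] O.V. Lepski, On a problem of adaptive estimation in Gaussian white noise, Theory Probab. Appl. 35 (1990).

[24] S. Dirksen, Tail bounds via generic chaining, Electron. J. Probab. 20 (2015).

[25] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963).

[26] J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart, Semiparametric minimax rates, Electron. J. Stat. 3 (2009).

[27] R.D. Gill, B.Y. Levit, Applications of the van Trees inequality: A Bayesian Cramér–Rao bound, Bernoulli 1 (1995).
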